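# MARTINGALE INEQUALITIES FOR PROCESSES INDEXED BY ALGEBRAIC SETS AND OTHER CLASSES OF FINITE HEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of independent random variables is conditioned on the variables located in a set $C$, where $C$ runs through a class whose successive intersections can decrease at most $h$ times. The algebraic sets of bounded degree in a fixed dimension form such a class. Doob's maximal inequality is shown to hold in $L^p$ for every $p>1$, with a constant depending only on $h$ and $p$, even if an arbitrary initial segment of the variables is added to $C$. In this form, required for every ordering of the variables, the inequality characterizes the classes with finite $h$. For these classes we also obtain an approximate strong Markov property at a maximizing set, Lévy's inequality for symmetric Banach-valued sums, exponential bounds for local weighted empirical processes, a convergence theorem, and Burkholder's square function inequality.

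---

AMS subject classifications: Primary 60G48, 60E15; Secondary 60G42, 62G30.

Key words and phrases: set-indexed martingales, maximal inequalities, covering theorems, pivotal sets, empirical processes.

## 1. INTRODUCTION AND BASIC INEQUALITY

Let $\xi_1,\dots,\xi_n$ be independent random elements with arbitrary distributions. We write $[t]=\{1,\dots,t\}$, $[0]=\emptyset$ and $T=[n]$. For $S\subset T$ let $\mathcal F(S)$ be the $\sigma$-field generated by the $\xi_i$ with $i\in S$, and put $E_Sf=E(f\mid\mathcal F(S))$. *Throughout the paper no constant depends on $n$ or on the distributions of the $\xi_i$.* We are interested in the classes $\mathcal C$ of sets that satisfy Doob's inequality

$$(1.1)\qquad \big\|\max_{C\in\mathcal C}|E_Cf|\,\big\|_p\le K\|f\|_p .$$

For $p>1$ this holds if $\mathcal C$ is a chain. Since $E_{S\cap S'}=E_SE_{S'}$, it extends by iteration to intersections of sets taken from $k$ chains, that is, to quadrants in dimension $k$ (Cairoli (1970)). The corresponding form of Lévy's inequality, for which see Wichura (1969) and Orey & Pruitt (1973), is the main step in the exponential bound of Ruymgaart & Wellner (1984, Theorem 1.1) for the multivariate empirical process. Those authors reach other sets by representing them as quadrants in a higher dimension. In their Remark 3.3 they point out that the growth of the constant with the dimension limits this method.

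Even the lines of the plane have no such representation in bounded dimension (Remark 2.2). On the other hand, some condition on $\mathcal C$ is needed, as is known from Dieudonné (1950). The Vapnik–Chervonenkis property is not enough, because (1.1) fails for the complements of single points.

Let $\mathcal C$ be a class of subsets of an arbitrary set. A *staircase* of length $m$ consists of sets $C_1,\dots,C_m\in\mathcal C$ and points $x_1,\dots,x_m$ such that

$$(1.2)\qquad x_k\notin C_k,\qquad x_k\in C_j\ \text{ for } j<k .$$

The *height* of $\mathcal C$ is the supremum of the lengths of its staircases. It counts how often a running intersection of members of $\mathcal C$ can decrease. In graph theory it is called the semi-ladder index (Fabiański et al. (2019)). The height does not increase if we take traces on a subset, adjoin the whole space, or adjoin all intersections of members. For the last assertion, replace the $k$-th intersection in a staircase by one of its factors that omits $x_k$.

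If each member of $\mathcal C$ is the common zero set of some functions in a fixed vector space of dimension $h$, the height is at most $h$. Indeed, (1.2) provides functions $g_1,\dots,g_m$ for which the matrix $(g_j(x_k))$ is triangular with non-zero diagonal. Thus the affine subspaces of $\mathbb R^d$ have height at most $d+1$, and the algebraic sets defined by polynomials of degree at most $r$ have height at most $\binom{d+r}{d}$.

Our main result, Theorem 2.2, states that for every class of height at most $h$ and every $p>1$

$$(1.3)\qquad \Big\|\max_{C\in\mathcal C}\ \max_{0\le t\le n}|E_{C\cup[t]}f|\,\Big\|_p\le K(h,p)\,\|f\|_p .$$

It is proved in Section 2. There we also show that no class of infinite height satisfies (1.3) for all orderings of the points, and that finite height is equivalent to an approximate strong Markov property. Section 3 contains the applications. The initial segments in (1.3) allow us to add rectangles to the sets, and they lead to the square function inequality. For the weaker inequality (1.1) we obtain a characterization only among the classes without long chains of traces (Remark 2.1).

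The closest earlier result for general classes is the Lévy–Ottaviani inequality of Bednorz & Latała (2014, Section 8). It covers all Vapnik–Chervonenkis classes, but it concerns sums only, and the level is multiplied by a constant. Inequality (1.3) concerns arbitrary functions, and for symmetric sums it leaves the level unchanged. We derive it from a covering theorem, in the tradition of Krickeberg (1956) and Córdoba & Fefferman (1975). The covering argument of the latter authors uses the coordinate directions of a rectangle. Here these are replaced by an isoperimetric inequality for product measures. It is related to the inequalities of Margulis and Talagrand (see Talagrand (1993)), which involve the number of pivotal coordinates, whereas ours involves only the class in which the set of pivotal coordinates lies.

We now turn to this inequality. From here on $h\ge1$.

The *Littlestone dimension* of a class $\mathcal D$ (Littlestone (1988)) is the largest $\ell$ for which there are points $z_s=z_s(e_1,\dots,e_{s-1})$, $s\le \ell$, such that for each $e\in\{0,1\}^\ell$ some $G\in\mathcal D$ has $1_G(z_s)=e_s$ for all $s$. The points on the branch $e=(1,\dots,1)$, read backwards, belong to a staircase. Hence this dimension is at most the height.

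We shall use the following theorem of Alon et al. (2021). Let $\mathcal D$ have Littlestone dimension at most $\ell$, where $\ell\ge 1$. Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs, and let each point $z_s$ be a function of $\sigma_1,\dots,\sigma_{s-1}$. Then, with an absolute constant $c_0\ge1$,

$$(1.4)\qquad E\max_{G\in\mathcal D}\sum_{s\le m}\sigma_s1_G(z_s)\le c_0(\ell m)^{1/2}.$$

We put $c=75c_0^2$.

**LEMMA 1.1.** *Let $\mathcal D$ be a class of subsets of a finite set, of height at most $h$, and let $D$ be a random element of $\mathcal D\cup\{\emptyset\}$. For any points $i_1,\dots,i_n$ and any filtration $\mathcal G_0\subset\dots\subset\mathcal G_n$ put*

$$d_t=P(i_t\in D\mid\mathcal G_t)-P(i_t\in D\mid\mathcal G_{t-1}).$$

*Then*

$$(1.5)\qquad \sum_{t=1}^nEd_t^2\le ch\,P(D\ne\emptyset).$$

PROOF. Denote the left side by $V$. We first suppose that $D$ takes its values in $\mathcal D$ and show that

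$$(1.6)\qquad V\le25c_0^2h .$$

Since $Ed_t1_D(i_t)=Ed_t^2$, we have

$$(1.7)\qquad V\le E\max_{G\in\mathcal D}\sum_td_t1_G(i_t).$$

Using independent auxiliary variables, round each $d_t$ without bias to a neighboring multiple $\tilde d_t$ of $\varepsilon>0$. By Jensen's inequality the right side of (1.7) does not decrease. The $\tilde d_t/\varepsilon$ are martingale differences with finitely many integer values, and $\sum E\tilde d_t^2\le V+n\varepsilon^2$.

A centered law on finitely many integers is a mixture of centered laws on at most two integers, and these are exit laws of the simple random walk. With an independent randomization we may therefore realize the $\tilde d_t/\varepsilon$ as the increments of the walk $\sigma_1+\sigma_2+\cdots$ between stopping times $0=\tau_0\le\dots\le\tau_n$. Wald's identity gives $E\tau_n\le m$, where $m=\lceil V\varepsilon^{-2}+n\rceil$.

Put $z_s=i_t$ for $\tau_{t-1}<s\le\tau_t$. For $s>\tau_n$ let $z_s$ be an extra point belonging to no member of $\mathcal D$; this does not change the Littlestone dimension. Given the randomization, $z_s$ depends only on the earlier signs. Apply (1.4), conditionally on the past, to the time blocks $(0,m]$ and $(2^km,2^{k+1}m]$, $k\ge0$. The latter block contributes only if $\tau_n>2^km$, which has probability at most $2^{-k}$. It follows that

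$$V\le\varepsilon c_0(hm)^{1/2}\Big(1+\sum_{k\ge0}2^{-k/2}\Big)\le5\varepsilon c_0(hm)^{1/2}.$$

Letting $\varepsilon\downarrow0$ we obtain $V\le5c_0(hV)^{1/2}$, which is (1.6).

In the general case let $\beta=P(D\neq\emptyset)$, which we may assume positive. Take independent copies $D^1,\dots,D^R$ of $D$, with their filtrations, on disjoint copies of the ground set. Let $D^*$ be the first non-empty $D^r$, or $\emptyset$ if there is none.

The class consisting of $\emptyset$ and the $R$ copies of $\mathcal D$ has height at most $h+2$, because all steps of a staircase except the first and the last lie in one copy. Run through the filtrations one after another, revealing each copy completely before starting the next. In the $r$-th run the differences belonging to $D^*$ are those of $D^r$, multiplied by the indicator that $D^1,\dots,D^{r-1}$ are empty. Hence (1.6) yields

$$V\sum_{r=1}^R(1-\beta)^{r-1}\le25c_0^2(h+2)\le ch .$$

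Now let $R\to\infty$. Q.E.D.

Let $B\in\mathcal F(T)$. An $\mathcal F(T)$-measurable random set $D\subset T$ will be called a *pivot* for $B$ if

$$(1.8)\qquad D=\emptyset\ \text{ on }B^c,\qquad B\cap\{i\notin D\}\in\mathcal F(T\setminus\{i\})\ \text{ for all } i\in T .$$

The main example is a union $B=\bigcup A_j$ of events $A_j\in\mathcal F(S_j)$. On $B$ we let $D$ be the intersection of those $S_j$ for which $A_j$ occurs. Then $B\cap\{i\notin D\}$ is the union of the $A_j$ with $i\notin S_j$, so that (1.8) holds.

We write

$$L(u)=(\log(1/u))^{1/3},\qquad \gamma(h)=3(ch)^{1/3},\qquad 0\cdot\infty=0 .$$

**THEOREM 1.1:** *basic inequality. Let $D$ be a pivot for $B$ whose non-empty values lie in a class of height at most $h$, and put $\partial=\{D\neq\emptyset\}$. Then*

$$(1.9)\qquad P(B)P(B^c)\le ch\,P(\partial),$$

$$(1.10)\qquad P(B\setminus\partial)\,L(P(B))\le\gamma(h)\,P(B),$$

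$$(1.11)\qquad P(B^c)\,L(P(B^c))\le\gamma(h)\,P(B^c\cup\partial).$$

PROOF. Let $\mathcal G_t=\mathcal F([t])$. By independence, an event in $\mathcal F(T\setminus\{t\})$ has the same conditional probability given $\mathcal G_t$ as given $\mathcal G_{t-1}$. Thus (1.8) shows that $1_B$ and $1_D(t)$ have the same $t$-th martingale difference, and (1.9) follows from Lemma 1.1.

For the other two inequalities we consider events $Z\subset W_i\subset W$, chosen in one of two ways:

$$W=B,\qquad W_i=B\cap\{i\notin D\},\qquad Z=B\setminus\partial ;$$

$$W=B^c\cup\partial,\qquad W_i=B^c\cup\{i\in D\},\qquad Z=B^c .$$

In both cases $W_i\in\mathcal F(T\setminus\{i\})$. We may assume that $P(Z)>0$. Put $P^*=P(\,\cdot\mid W)$ and $\delta=P^*(Z)$. We claim that

$$(1.12)\qquad \log(1/P(W))\le11\,ch\,\delta^{-3}.$$

Write

$$w_t=P(W\mid\mathcal G_t),\quad a_t=P^*(W_t\mid\mathcal G_{t-1}),\quad b_t=P^*(W_t\mid\mathcal G_t),\quad d_t=b_t-a_t .$$

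In the first case $1_{W_t}=1-1_D(t)$ on $W$. In the second case $1_{W_t}=1_{D'}(t)$ on $W$, where $D'=D$ on $\partial$ and $D'=T$ on $B^c$. Lemma 1.1 requires no independence and may be applied under $P^*$. In either case it gives $\sum E^*d_t^2\le ch$. Moreover, $P^*$-almost surely,

$$(1.13)\qquad w_tb_t=P(W_t\mid\mathcal G_t)=P(W_t\mid\mathcal G_{t-1})=w_{t-1}a_t .$$

Let $H$ be the event that $P^*(Z\mid\mathcal G_t)\ge\delta/2$ for all $t$. Stopping at the first violation shows that $P^*(Z\setminus H)\le\delta/2$, whence $P^*(H)\ge\delta/2$. On $H$ all $a_t$ and $b_t$ are at least $\delta/2$. Since $w_0=P(W)$, and $w_n=1$ on $W$, relation (1.13) yields on $H\cap W$

$$\log\frac1{P(W)}=\sum_t\log\frac{a_t}{b_t}\le\sum_t\frac{a_t-b_t}{b_t}=-\sum_t\frac{d_t}{a_t}+\sum_t\frac{d_t^2}{a_tb_t}\le|M|+\frac4{\delta^2}\sum_td_t^2 ,$$

where $M=\sum_t d_ta_t^{-1}1\{a_t\ge\delta/2\}$. The terms of $M$ are martingale differences under $P^*$, so that $E^*M^2\le4ch\delta^{-2}$. Averaging over $H$ and using the Cauchy–Schwarz inequality we find

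$$\log(1/P(W))\le(8ch\delta^{-3})^{1/2}+8ch\delta^{-3},$$

which implies (1.12).

With the first choice of events, (1.12) gives (1.10). With the second choice put $u=P(B^c)$; we must show that $\delta L(u)\le\gamma(h)$. If $P(W)\le u^{1/2}$, then $L(u)\le2^{1/3}L(P(W))$ and (1.12) applies. Otherwise $\delta\le u^{1/2}$, and $u^{1/2}L(u)\le1$. Q.E.D.

**REMARK 1.1:** *a zero-one law.* If $D$ is always empty, $B$ depends on no variable and has probability $0$ or $1$. Theorem 1.1 is a stable version of this fact, and it needs the restriction on the values of $D$. For example, let $B$ be the event that the majority of an odd number $n$ of symmetric signs is positive. Let $D$ be the set of positive signs when their majority is one, and $\emptyset$ otherwise. Then $P(B)=\frac12$, while $P(\partial)$ is of order $n^{-1/2}$.

## 2. MAXIMAL BEHAVIOR OF SET-INDEXED MARTINGALES

In this section we derive a covering theorem from Theorem 1.1, and (1.3) from the covering theorem. Until Theorem 2.4 the class $\mathcal C$ has height at most $h$.

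List the pairs $(C,t)$, with $C\in\mathcal C$ and $0\le t\le n$, as $(C_j,t_j)$, $1\le j\le J$, in such a way that $t_1\le\dots\le t_J$. Put $S_j=C_j\cup[t_j]$. For $\Gamma\subset[J]$ define

$$(2.1)\qquad D_j(\Gamma)=\bigcap_{l\in\Gamma,\ l<j}C_l\ \setminus\ S_j$$

if $\Gamma$ contains an index smaller than $j$, and $D_j(\Gamma)=\emptyset$ otherwise. Choosing a point from each non-empty $D_j(\Gamma)$, $j\in\Gamma$, produces a staircase. Therefore

$$(2.2)\qquad \#\{j\in\Gamma:D_j(\Gamma)\ne\emptyset\}\le h .$$

Given events $A_j\in\mathcal F(S_j)$, let $\Gamma$ be the random set of those $j$ for which $A_j$ occurs, and let $N=\#\Gamma$. For a fixed $\Lambda\subset[J]$ put

$$(2.3)\qquad B_j(\Lambda)=\bigcup_{l\in\Lambda,\ l<j}A_l,\qquad \partial_j(\Lambda)=\{D_j(\Gamma\cap\Lambda)\ne\emptyset\}.$$

For $l<j$ the sets $S_l$ and $C_l$ agree outside $S_j$. Hence, once the variables in $S_j$ are fixed, $D_j(\Gamma\cap\Lambda)$ is a pivot for $B_j(\Lambda)$ with respect to the remaining variables. Its non-empty values are traces of intersections of members of $\mathcal C$. Theorem 1.1 may thus be applied conditionally on $\mathcal F(S_j)$.

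By a *$\theta$-sample* we mean a random subset of $[J]$, independent of the $\xi_i$, that contains each index independently with probability $\theta$.

**LEMMA 2.1.** *For every $\eta\in(0,1)$ there is a number $K_1=K_1(h,\eta)$ with the following property. For any events $A_j\in\mathcal F(S_j)$ there are events $A_j'\in\mathcal F(S_j)$ with $A_j'\subset A_j$ and*

$$(2.4)\qquad P\Big(\bigcup_jA_j\Big)\le K_1\sum_jP(A_j'),$$

$$(2.5)\qquad P\Big(\bigcup_{l<j}A_l'\ \Big|\ \mathcal F(S_j)\Big)\le\eta\quad\text{a.s. on }A_j' .$$

PROOF. Let $\alpha=P(\bigcup A_j)$ and $\kappa_j=P(B_j([J])^c\mid\mathcal F(S_j))$. Decomposing according to the first event that occurs, we see that $\sum_jE1_{A_j}\kappa_j=\alpha$. By (1.11) and (2.2),

$$\sum_jE1_{A_j}\kappa_jL(\kappa_j)\le\gamma(h)\sum_jP\big(A_j\cap(B_j([J])^c\cup\partial_j([J]))\big)\le\gamma(h)(h+1)\alpha .$$

Define $\kappa\in(0,1)$ by $L(\kappa)=2\gamma(h)(h+1)$. The events $\{\kappa_j<\kappa\}$ then contribute at most $\alpha/2$ to $\sum E1_{A_j}\kappa_j$. Replace $A_j$ by $A_j\cap\{\kappa_j\ge\kappa\}$, and let $\Gamma$, $N$ and (2.3) refer to these smaller events. We now have $EN\ge\alpha/2$. For every $\Lambda$ we also have

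$$u_j(\Lambda):=P(B_j(\Lambda)\mid\mathcal F(S_j))\le1-\kappa\quad\text{on }A_j .$$

It follows from (1.9) and (2.2) that

$$\kappa\sum_{j\in\Lambda}E1_{A_j}u_j(\Lambda)\le ch\sum_{j\in\Lambda}P(A_j\cap\partial_j(\Lambda))\le ch^2P(\#(\Gamma\cap\Lambda)\ge2).$$

Take for $\Lambda$ a $\theta$-sample and average over it. Markov's inequality gives

$$(2.6)\qquad E\sum_{j\in\Lambda}1_{A_j}1\{u_j(\Lambda)>\eta\}\le\frac{ch^2}{\kappa\eta}\,E\min(1,\theta^2N^2).$$

Let $R=\lceil8ch^2/(\kappa\eta)\rceil$. Because $\sum_{k\ge0}2^k\min(1,4^{-k}N^2)\le4N$, there is a $\theta=2^{-k}$ with $0\le k<R$ such that

$$E\min(1,\theta^2N^2)\le4\theta\,EN/R .$$

For this $\theta$ the right side of (2.6) is at most $\frac12\theta EN$, whereas $E\sum_{j\in\Lambda}1_{A_j}=\theta EN$. Consequently some realization of $\Lambda$ satisfies

$$\sum_{j\in\Lambda}P(A_j\cap\{u_j(\Lambda)\le\eta\})\ge\tfrac12\theta EN\ge2^{-R-1}\alpha .$$

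Put $A_j'=A_j\cap\{u_j(\Lambda)\le\eta\}$ for $j\in\Lambda$, and $A_j'=\emptyset$ for $j\notin\Lambda$. Q.E.D.

**THEOREM 2.1:** *covering. For every integer $q\ge2$ there is a number $K_2=K_2(h,q)$ with the following property. For any events $A_j\in\mathcal F(S_j)$ there are events $A_j'\in\mathcal F(S_j)$, $A_j'\subset A_j$, such that $N=\sum_j1_{A_j'}$ satisfies*

$$(2.7)\qquad P\Big(\bigcup_jA_j\Big)\le K_2\,EN,\qquad EN^q\le K_2\,EN .$$

PROOF. We first note that if $\mathcal D$ has height at most $h$, the unions of $q$ members of $\mathcal D\cup\{\emptyset\}$ have height at most some $h'=h'(h,q)$. To see this, consider a staircase with sets $D_k^1\cup\dots\cup D_k^q$ and points $x_k$. Color each pair $j<k$ by an $a$ for which $x_k\in D_j^a$. If the staircase is long enough, Ramsey's theorem provides $h+2$ indices all of whose pairs have the same color. The first $h+1$ of them give a staircase in $\mathcal D$, which is impossible.

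Put $b=q(h+1)$ and $\varepsilon=1/(4q^2b^{q-1})$, and determine $\eta$ by $L(\eta)=\gamma(h')/\varepsilon$. Choose the $A_j'$ by Lemma 2.1, so that the first part of (2.7) holds. From now on $\Gamma$ and (2.3) refer to the $A_j'$.

Fix $\Lambda_1,\dots,\Lambda_q\subset[J]$ and let

$$B_j=\bigcap_{a=1}^qB_j(\Lambda_a),\qquad Z_j=\bigcap_{a=1}^q\big(B_j(\Lambda_a)\setminus\partial_j(\Lambda_a)\big).$$

Given the variables in $S_j$, a pivot for $B_j$ is obtained by taking $\bigcup_aD_j(\Gamma\cap\Lambda_a)$ on $B_j$ and $\emptyset$ elsewhere. The part of $B_j$ on which this pivot is empty is $Z_j$. By (2.5) the conditional probability of $B_j$ is at most $\eta$ on $A_j'$. Hence (1.10) gives

$$(2.8)\qquad E\sum_{j\in\Gamma}1_{Z_j}\le\varepsilon\,E\sum_{j\in\Gamma}1_{B_j}.$$

Now let $\Lambda_1,\dots,\Lambda_q$ be independent $\theta$-samples, and consider probabilities $P'$ with the $\xi_i$ held fixed. Clearly $P'(B_j)\le\min(1,\theta N)^q$. Put

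$$p_j=P'\big(B_j(\Lambda_1)^c\cup\partial_j(\Lambda_1)\big).$$

The event in this formula is independent of $\{j\in\Lambda_1\}$ under $P'$. By (2.2) it occurs for at most $h+1$ indices $j\in\Gamma\cap\Lambda_1$. Thus $\theta\sum_{j\in\Gamma}p_j\le h+1$, and

$$\sum_{j\in\Gamma}P'(Z_j)\ge\sum_{j\in\Gamma}(1-qp_j)\ge N-b/\theta .$$

Averaging (2.8) and writing $s=1/\theta$, we arrive at

$$(2.9)\qquad E(N-bs)^+\le\varepsilon\,E\big[N\min(1,N/s)^q\big]\qquad\text{for all } s\ge1 .$$

We integrate (2.9) against $s^{q-2}ds$ over $[1,\infty)$, using

$$\int_1^\infty(N-bs)^+s^{q-2}ds\ge\frac{N^q}{q^2b^{q-1}}-N,\qquad\int_0^\infty\min(1,N/s)^qs^{q-2}ds\le2N^{q-1}.$$

The result is $4\varepsilon EN^q-EN\le2\varepsilon EN^q$. Since $N\le J$, all terms are finite, and $EN^q\le EN/(2\varepsilon)$. Q.E.D.

**THEOREM 2.2:** *Doob's inequality. For $h\ge1$ and $p>1$ there is a finite constant $K(h,p)$ such that (1.3) holds for all $n$, all independent $\xi_1,\dots,\xi_n$, every class $\mathcal C$ of subsets of $[n]$ of height at most $h$, and every $f\in L^p$.*

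PROOF. Let $\mathcal Mf=\max_jE_{S_j}|f|$. Choose an integer $q\ge2$ such that $r=q/(q-1)<p$. For $\lambda>0$ apply Theorem 2.1 to the events $A_j=\{E_{S_j}|f|>\lambda\}$. Since $A_j'\in\mathcal F(S_j)$ and $A_j'\subset A_j$, we have

$$\lambda\,EN\le E(|f|N)\le\|f\|_r(K_2EN)^{1/q}.$$

It follows that

$$P(\mathcal Mf>\lambda)\le K_2EN\le K_2^r\lambda^{-r}\|f\|_r^r .$$

The sublinear operator $\mathcal M$ is also a contraction on $L^\infty$. The Marcinkiewicz interpolation theorem completes the proof. Q.E.D.

The theorem carries over to infinite spaces. Let $\sigma$-fields $\mathcal F(S)$ be indexed by the measurable subsets of a space. We call the family *independently scattered* if $\mathcal F(\emptyset)$ is trivial, $\mathcal F(S\cup S')=\mathcal F(S)\vee\mathcal F(S')$, and the $\sigma$-fields of disjoint sets are independent. Independent variables on a countable set generate such a family, and so does a Poisson process.

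**COROLLARY 2.1.** *Consider an independently scattered family, a class $\mathcal C$ of measurable sets of height at most $h$, and chains $\mathcal H_1,\dots,\mathcal H_k$ of measurable sets. Let $\mathcal S$ be a countable class of sets of the form*

$$(2.10)\qquad (C_1\cup H_1)\cap\dots\cap(C_k\cup H_k),\qquad C_a\in\mathcal C,\ H_a\in\mathcal H_a .$$

*Then, for $p>1$,*

$$\big\|\sup_{S\in\mathcal S}|E_Sf|\,\big\|_p\le K(h,p)^k\|f\|_p .$$

PROOF. By monotone convergence we may suppose that only finitely many sets are involved. They generate a finite partition, whose cells carry independent $\sigma$-fields. For $k=1$, order the cells so that the members of the chain are initial segments, and apply Theorem 2.2. The general case follows by iteration, since the operators $E_S$ are positive and $E_{S\cap S'}=E_SE_{S'}$. Q.E.D.

In $\mathbb R^d$ we may take $k=2d+1$ and obtain the sets $(R\cup V)\cap V'$, where $R$ is a rectangle with sides parallel to the axes and $V,V'$ are algebraic sets of bounded degree. These include all such rectangles and all line segments.

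Behind the classical inequalities lies the fact that the variables after a stopping time retain their distribution. A maximizing set is not in general a stopping set. For classes of finite height it nevertheless behaves almost like one.

**THEOREM 2.3:** *approximate Markov property at the maximum. Let $\mathcal C$ be a class of subsets of $[n]$ of height at most $h$. For each $C\in\mathcal C$ let $Y_C$ be a real $\mathcal F(C)$-measurable random variable. Let $\tau$ be the set that maximizes $Y_C$, ties being broken by a fixed order, and put $\pi_C=P(\tau=C\mid\mathcal F(C))$. Then*

$$(2.11)\qquad EL(\pi_\tau)\le(h+1)\gamma(h).$$

*If $0<\alpha<1$ and the events $G_C$ satisfy $P(G_C\mid\mathcal F(C))\le\alpha$ for each fixed $C$, then*

$$(2.12)\qquad P(G_\tau)\le\alpha^{1/2}+(h+1)\gamma(h)/L(\alpha^{1/2}).$$

PROOF. Rank the members of $\mathcal C$ by decreasing values of $Y_C$. Fix $C$ and the variables in $C$. The event $\{\tau\ne C\}$ is the union over $C'$ of the events that $C'$ is ranked before $C$, and each of these depends only on the variables in $C'\setminus C$. A pivot $D_C$ is therefore the intersection of the sets $C'\setminus C$ over the $C'$ ranked before $C$, with $D_C=\emptyset$ if $\tau=C$.

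As in (2.2), at most $h$ of the $D_C$ are non-empty at any sample point. By (1.11),

$$EL(\pi_\tau)=\sum_CE\pi_CL(\pi_C)\le\gamma(h)\sum_CP(\tau=C\text{ or }D_C\ne\emptyset)\le(h+1)\gamma(h).$$

Furthermore

$$P(G_\tau)\le\sum_CE\min(\pi_C,\alpha)=E\min(1,\alpha/\pi_\tau)\le\alpha^{1/2}+P(\pi_\tau<\alpha^{1/2}),$$

and (2.12) follows by Markov's inequality. Q.E.D.

Given $\tau$ and the variables in $\tau$, the remaining variables have a density bounded by $1/\pi_\tau$ with respect to their original law. By (2.11) this bound is tight, uniformly in $n$ and in the choice of the $Y_C$.

**THEOREM 2.4:** *necessity. Let $\mathcal C$ be a class of subsets of any set. Attach independent variables to finitely many distinct points, taken in any order, and replace $\mathcal C$ by its traces on these points. The following statements are equivalent.*

(a) *$\mathcal C$ has finite height.*

(b) *For every $p>1$, inequality (1.3) holds with one constant for all such choices.*

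(c) *The same is true for some $p\in(1,\infty)$.*

(d) *The variables $1/\pi_\tau$ of Theorem 2.3 are uniformly tight over all such choices and all $Y_C$.*

PROOF. We know that (a) implies the other statements, and (b) implies (c). Suppose that (a) fails. Take a staircase of arbitrary length $m$ and identify $x_k$ with $k$.

On these points $C_k\cup[k-1]=[m]\setminus\{k\}$. Let the $\xi_k$ be symmetric signs and let $f$ be the indicator that all of them are positive. The maximum in (1.3) is at least $\frac12$ whenever at most one sign is negative. The constant is therefore at least $\frac12(m+1)^{1/p}$, and (c) fails.

Next let $\xi_k\in\{0,1\}$ with $P(\xi_k=1)=m^{-1/2}$. Put $Y_{C_j}=1\{\xi_k=0\text{ for all }k>j\}$, which is $\mathcal F(C_j)$-measurable by (1.2). Give all other traces the value $-1$, and break ties in favor of the smallest $j$. With probability tending to $1$ as $m\to\infty$, we have $\tau=C_k$ for some $k\ge2$. For such $k$ the event $\{\tau=C_k\}$ implies $\xi_k=1$, and $k\notin C_k$. Hence $\pi_{C_k}\le m^{-1/2}$, and (d) fails. Q.E.D.

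**REMARK 2.1:** *the inequality without initial segments.* Color a pair $j<k$ in a staircase according to whether $x_j\in C_k$. By Ramsey's theorem, a class of infinite height has among its traces either arbitrarily long chains, or all complements of single points in arbitrarily large sets. The second alternative excludes (1.1), by the preceding proof. Among the classes without arbitrarily long chains of traces, (1.1) is therefore equivalent to finite height. We have not been able to decide whether, for an arbitrary class, absence of the second alternative suffices for (1.1).

**REMARK 2.2:** *lines are not quadrants.* The following argument is standard in the dimension theory of Dushnik & Miller (1941). The lines of the plane cut out all pairs from $n$ points in general position. Suppose that each pair were an intersection of initial segments of $k$ fixed linear orders. If $n$ is large in terms of $k$, repeated use of the Erdős–Szekeres theorem gives three points with the same middle point in all $k$ orders. Every such intersection that contains the outer two points contains the middle one, a contradiction.

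**REMARK 2.3:** *the constants.* The value of $K(h,p)$ given by our proof is very large, and we make no claim about its true order. The restriction $p>1$ is needed even for a weak type inequality and the class of single points. To see this, let $P(\xi_i=1)=1/n$ and let $f$ be the indicator that all $\xi_i$ equal $1$. Then $\max_iE_{\{i\}}f=nEf$ with probability at least $\frac12$.

## 3. APPLICATIONS TO EMPIRICAL PROCESSES, STRONG CONVERGENCE AND SQUARE FUNCTIONS

*A. Sums and weighted empirical processes.* In Subsections A and B, $\mathcal S$ is a countable class of the form (2.10) on the space under consideration. We put $K_*=K(h,2)^{2k}$.

**THEOREM 3.1:** *Lévy's inequality. Let $\xi_1,\dots,\xi_n$ be independent symmetric random elements of a separable Banach space. For all $\lambda>0$,*

$$(3.1)\qquad P\Big(\max_{S\in\mathcal S}\Big\|\sum_{i\in S}\xi_i\Big\|\ge\lambda\Big)\le4K_*\,P\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|\ge\lambda\Big).$$

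PROOF. Let $f$ be the indicator of the event on the right. By symmetry and the triangle inequality, $E_Sf\ge\frac12$ wherever $\|\sum_{i\in S}\xi_i\|\ge\lambda$. Apply Chebyshev's inequality and Corollary 2.1 with $p=2$. Q.E.D.

Now let $X_1,\dots,X_n$ be i.i.d. in $I^d=[0,1]^d$ with an arbitrary distribution $F$ and empirical distribution $\hat F_n$. Let $N_n$ be a Poisson process with mean measure $nF$, and put

$$U_n=n^{1/2}(\hat F_n-F),\qquad Z_n=n^{-1/2}(N_n-nF).$$

Fix a Borel set $R_0$ with $0<F\{R_0\}\le\frac12$, and a countable class $\mathcal G$ of bounded measurable functions vanishing outside $R_0$. For a finite signed measure $\mu$ write

$$\|\mu\|_S=\sup_{g\in\mathcal G}\Big|\int_Sg\,d\mu\Big| .$$

Weighted empirical processes indexed by rectangles correspond to the functions $g=1_R/q(F\{R\})$, where $R\subset R_0$, $F\{R\}>0$ and $q$ is a positive weight function.

**THEOREM 3.2:** *exponential bounds. For all $\theta>0$ we have*

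$$(3.2)\qquad E\exp\big(\theta\sup_{S\in\mathcal S}\|U_n\|_S\big)\le2K_*\,E\exp\big(\theta\|Z_n\|_{R_0}\big).$$

*In particular, with $\psi(x)=2x^{-2}\int_0^x\log(1+y)\,dy$, we have for all $\lambda>0$*

$$(3.3)\qquad P\big(\sup_{S\in\mathcal S}|U_n\{S\cap R_0\}|\ge\lambda\big)\le4K_*\exp\Big(-\frac{\lambda^2}{2F\{R_0\}}\,\psi\Big(\frac\lambda{n^{1/2}F\{R_0\}}\Big)\Big).$$

PROOF. We may assume that the right side of (3.2) is finite. Let $\mathcal F(S)$ be generated by the restriction of $N_n$ to $S$, and put $f=\exp(\frac12\theta\|Z_n\|_{R_0})$. Since $E_S\int g\,dZ_n=\int_Sg\,dZ_n$, Jensen's inequality gives $E_Sf\ge\exp(\frac12\theta\|Z_n\|_S)$. Corollary 2.1 yields (3.2) for $Z_n$ in place of $U_n$, without the factor $2$.

The law of the sample points in $R_0$ has a density with respect to that of the Poisson points in $R_0$. At configurations of $j$ points it equals

$$P(N_n\{R_0^c\}=n-j)\big/P(N_n\{I^d\}=n).$$

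This ratio is at most $2$ when $F\{R_0\}\le\frac12$; see Ruymgaart & Wellner (1984, Lemma 1.1 and its proof). Thus (3.2) holds.

For (3.3) take $\mathcal G=\{1_{R_0}\}$ and use

$$E\exp(\theta|Z_n\{R_0\}|)\le2\exp\big(nF\{R_0\}(e^{\theta/\sqrt n}-1-\theta/\sqrt n)\big).$$

Markov's inequality with the optimal $\theta$ gives the bound. Q.E.D.

The exponent in (3.3) is Bennett's exponent for the single set $R_0$. For rectangles alone the theorem already follows from Cairoli's inequality. The algebraic sets make a difference when $F$ charges them, as do lattice distributions and mixtures of distributions on curves or surfaces.

*B. Strong convergence.* The next theorem involves no monotonicity of the sets, and the sequence of sets may depend on the sample point.

**THEOREM 3.3:** *strong convergence. Let $\xi_1,\xi_2,\dots$ be independent, and let $f$ be a function of them that belongs to $L^p$ for some $p\in(1,\infty)$. Then*

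$$(3.4)\qquad \sup_{S\in\mathcal S}|E_Sf-E_{S\cap[m]}f|\to0\quad\text{a.s. and in }L^p,\text{ as }m\to\infty .$$

*Consequently, outside a single null set, $E_{S_j}f\to E_Sf$ whenever $S_j,S\in\mathcal S$ and $1_{S_j}\to1_S$ pointwise.*

PROOF. Put $g_l=f-E_{[l]}f$, so that $\|g_l\|_p\to0$. For $m\ge l$ the difference in (3.4) equals $E_S(g_l-E_{[m]}g_l)$. Its supremum over $S\in\mathcal S$ and $m\ge l$ is at most

$$2\sup_{S\in\mathcal S}E_S\big(\sup_m|E_{[m]}g_l|\big).$$

By Corollary 2.1 and the classical inequality of Doob, this tends to $0$ in $L^p$ as $l\to\infty$. Since the supremum over $m\ge l$ decreases in $l$, (3.4) follows. For the last assertion observe that, for each $m$, we have $S_j\cap[m]=S\cap[m]$ for all large $j$. Q.E.D.

*C. On the square function.* We return to $T=[n]$. Every integrable function of $\xi_1,\dots,\xi_n$ has the Hoeffding decomposition

$$f=\sum_{A\subset T}f_A,\qquad f_A=\sum_{S\subset A}(-1)^{\#(A\setminus S)}E_Sf,$$

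and $E_Sf=\sum_{A\subset S}f_A$. Let $\bar A$ be the intersection of the members of $\mathcal C$ that contain $A$, with $\bar A=T$ if there are none. The increments of the martingale $(E_Cf)$ are the functions

$$(3.5)\qquad f^D=\sum_{A:\ \bar A=D}f_A .$$

For the class of affine subspaces, for instance, the terms $f_A$ are grouped according to the affine span of $A$.

**THEOREM 3.4:** *Burkholder's inequality. If $\mathcal C$ has height at most $h$ and $1<p<\infty$, then every function $f\in L^p$ of $\xi_1,\dots,\xi_n$ satisfies*

$$(3.6)\qquad K_3^{-1}\|f\|_p\le\Big\|\Big(\sum_D(f^D)^2\Big)^{1/2}\Big\|_p\le K_3\|f\|_p ,$$

*where $K_3$ depends only on $h$ and $p$.*

For the class of all sets of bounded cardinality this is due to Bourgain (1980).

PROOF. We use two weighted inequalities for an ordinary martingale $M_0,\dots,M_n$ with filtration $(\mathcal G_t)$. Let $M^*=\max_t|M_t|$ and $Q(M)=M_0^2+\sum_t(M_t-M_{t-1})^2$. For an integrable $w\ge0$ let $w^*=\max_tE(w\mid\mathcal G_t)$. Then, with an absolute constant $c_1$,

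$$(3.7)\qquad E\,wM^*\le c_1E\,w^*Q(M)^{1/2},\qquad E\,w(M^*)^2\le c_1E\,w^*M_n^2 .$$

The first is due to Osękowski (2017). The second is the weighted form of Doob's inequality; see Hytönen et al. (2016, Section 3.2).

To each $A\subset T$ we assign a sequence $i_1,\dots,i_h$, starting from $D_0=\bar\emptyset$. If $A\not\subset D_r$, let $i_{r+1}=\max(A\setminus D_r)$ and $D_{r+1}=\overline{D_r\cup\{i_{r+1}\}}$. Otherwise let $i_{r+1}=0$ and $D_{r+1}=D_r$. A chain of intersections of members of $\mathcal C$ has at most $h$ strict inclusions, so that $D_h=\bar A$.

For $\alpha=(i_1,\dots,i_r)$ let $f_\alpha$ be the sum of the $f_A$ whose sequence begins with $\alpha$. The set $D_r=D(\alpha)$ is determined by $\alpha$, and

$$(3.8)\qquad M_{\alpha,t}:=E_{D(\alpha)\cup[t]}f_\alpha=\sum_{i=0}^tf_{(\alpha,i)},\qquad0\le t\le n .$$

Let $p>2$, and for $0\le r\le h$ put $X_r=\|(\sum_\alpha f_\alpha^2)^{1/2}\|_p$, the sum being over sequences of length $r$. We show that $X_r$ and $X_{r+1}$ are comparable, with constants depending only on $h$ and $p$. Define

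$$Y=\Big\|\Big(\sum_\alpha(M_\alpha^*)^2\Big)^{1/2}\Big\|_p ,$$

and note that $X_{r+1}=\|(\sum_\alpha Q(M_\alpha))^{1/2}\|_p$.

Let $s$ be the exponent conjugate to $p/2$, and let $w\ge0$ with $\|w\|_s=1$. The martingales (3.8) have different filtrations. However, all the corresponding functions $w^*$ are dominated by the single function

$$\tilde w=\max_{\alpha,t}E_{D(\alpha)\cup[t]}w .$$

Theorem 2.2, applied to the intersections of members of $\mathcal C$, gives $\|\tilde w\|_s\le K$, where $K=K(h,s)$. Summing the second inequality of (3.7) over $\alpha$ and taking the supremum over $w$, we obtain

$$(3.9)\qquad X_r^2\le Y^2\le c_1KX_r^2 .$$

Next consider the martingales

$$V_{\alpha,t}=M_{\alpha,t}^2-\sum_{i=0}^tf_{(\alpha,i)}^2=2\sum_{i=1}^tM_{\alpha,i-1}f_{(\alpha,i)} .$$

They satisfy

$$|(M_\alpha^*)^2-Q(M_\alpha)|\le V_\alpha^*,\qquad Q(V_\alpha)^{1/2}\le2M_\alpha^*Q(M_\alpha)^{1/2}.$$

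The first inequality of (3.7), followed by the inequalities of Cauchy–Schwarz and Hölder, gives

$$(3.10)\qquad |Y^2-X_{r+1}^2|\le\Big\|\sum_\alpha V_\alpha^*\Big\|_{p/2}\le2c_1K\,YX_{r+1}.$$

Thus $Y$ and $X_{r+1}$ are comparable, and by (3.9) so are $X_r$ and $X_{r+1}$.

It follows that $\|f\|_p=X_0$ is comparable with $X_h$. The latter does not change if $f$ is replaced by $\sum_D\pm f^D$, because a sequence of length $h$ determines $\bar A$. Hence the maps $f\mapsto\sum_D\pm f^D$ are uniformly bounded on $L^p$ for $p>2$. They are self-adjoint and equal to their own inverses. By duality, and by orthogonality for $p=2$, we conclude that $\|\sum_D\pm f^D\|_p$ is comparable with $\|f\|_p$ for all $1<p<\infty$. Averaging over the signs and applying Khintchine's inequality gives (3.6). Q.E.D.
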